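# The Sample Complexity of Boosting Classifiers with Nearly One-Sided Error

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A boosting algorithm spends two resources: calls to a weak learner, and labeled examples. Suppose the weak hypotheses have error at most $1/2-\gamma$ and come from a class of VC dimension $d$. Then $O(\gamma^{-2}\ln(1/\varepsilon))$ calls suffice for error $\varepsilon$ [8, 9]. For $d=\Omega(\ln(1/\gamma))$, the optimal number of examples at confidence $1-\delta$ is $\Theta((d/\gamma^2+\ln(1/\delta))/\varepsilon)$, as shown by Larsen and Ritzert [15].

One-sided errors save calls [11], and Hatano [10] showed that nearly one-sided errors do too. Suppose that, on distributions with balanced labels, false positives make up at most a fraction $\tau\le1/2$ of the error. Then InfoBoost [3] needs only $T=O((\tau+\gamma)\gamma^{-2}\ln(1/\varepsilon))$ calls.

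How many *examples* does this assumption save? The bound of [15] ignores $\tau$, and VC theory applied to [10] gives $O((dT\ln T\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon)$. We know of no better bound. One might guess that $(\tau+\gamma)/\gamma^2$ simply replaces $1/\gamma^2$ in [15].

We show that this guess is false. The optimal number of examples is

$$\Theta\left(\frac1\varepsilon\left(d\,\frac{\tau+\gamma}{\gamma^2}\ln\frac{e}{\tau+\gamma}+\ln\frac1\delta\right)\right).\tag{1}$$

The upper bound holds for all $d$. The lower bound needs $\gamma,\varepsilon,\delta$ below absolute constants and $d\ge C\ln(e/\gamma)/\ln(e/(\tau+\gamma))$. When $\tau\le\sqrt\gamma$, a large enough constant $d$ meets this condition.

More generally, we treat every monotone guarantee on false and true positive rates, with lower bounds for at least logarithmic $d$. The number of calls is governed by the **variance** of the weak prediction divided by its squared edge. The number of examples is governed by its **entropy** divided by its squared edge. One efficient algorithm attains both bounds. We also obtain the optimal sample size for the guarantees whose boostability was characterized by Bressan et al. [5], and for biased linear threshold functions over a VC class.

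The main tool is a margin that penalizes each weak hypothesis for making its rarer prediction. We analyze it by random sparsification [18], which has earlier variance-dependent [14] and multiscale [4] forms. The final step takes a majority of three runs. This was proved optimal for consistent classifiers in [1, 16], and in expectation for AdaBoost in [13]. Our lower bound interpolates between the random classes of [15] and those showing that $k$-fold unions can have VC dimension $\Omega(dk\ln k)$ [7].

## 2 Preliminaries

Let $X$ be an instance space, taken countable to avoid measurability questions. Examples are drawn independently from an unknown distribution $D$ and labeled by a target $f:X\to\{-1,+1\}$. Let $H$ be a class of functions $X\to\{0,1\}$ of VC dimension at most $d$, where $d\ge1$ and the value $1$ means a positive prediction. Throughout, $\varepsilon\le1/8$ and $\delta\le1/100$. The letter $C$ denotes sufficiently large absolute constants.

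A *query* is a pair $(P,Q)$ of finitely supported distributions on positive and on negative instances, respectively. It represents the balanced distribution $(P+Q)/2$. The *rates* of $h$ are $a=Q(h)$ and $b=P(h)$, where $P(h)$ denotes expectation. For $a<b$, put

$$\gamma=\frac{b-a}2,\qquad p=\frac{a+b}2,\qquad q=\min(p,1-p),$$

$$V(a,b)=\frac q{\gamma^2},\qquad K(a,b)=\frac{q\ln(e/q)}{\gamma^2}.$$

Under $(P+Q)/2$, the error of $h$ is $1/2-\gamma$. The two numerators are within a factor $2$ of the variance and the entropy of $h$. Since $\gamma\le q$,

$$2\le1/q\le1/\gamma\le V(a,b)\le K(a,b).$$

We will use that $q\ln(e/q)$ is increasing and concave on $(0,1]$.

**Definition 1.** Let $R\subseteq\{(a,b):0\le a<b\le1\}$. An *$R$-learner* maps each query to some $h\in H$ whose rates lie in $R$. We write $V(R)$ and $K(R)$ for the suprema over $R$. We call $R$ *monotone* if, together with $(a,b)$, it contains $\mathrm{Box}(a,b)=[0,a]\times[b,1]$.

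The assumption of [10, Theorem 2] is the guarantee

$$R(\tau,\gamma)=\{(a,b):b-a\ge2\gamma,\ a\le\tau(a+1-b)\}.$$

A *booster* knows $R,d,\varepsilon,\delta$, which determine its sample size. It makes queries supported on its sample and may output any classifier. For all $X,H,f,D$ and every $R$-learner, its error must be at most $\varepsilon$ with probability at least $1-\delta$.

We use Sauer's lemma and two other known facts.

* **Covering [12].** For every finitely supported distribution $\mu$ and $0<r\le1$, the class $H'=H\cup\{1-h:h\in H\}$ contains an $r$-cover of itself in $L_1(\mu)$ of size at most $(C/r)^d$.
* **Shattering [6].** PAC learning a class that shatters $n\ge2$ points takes $\Omega((n+\ln(1/\delta))/\varepsilon)$ examples.

## 3 Our Analysis

### 3.1 The upper bound

Write $V=V(R)$ and $K=K(R)$, and assume $K<\infty$. Figure 1 gives the algorithm.

> **PenaltyBoost**
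>
> **Given:** a sample $S$, and numbers $V$ and $T$;
>
> **begin**
> 1. If all labels in $S$ equal $y$, output $F\equiv y$ and $U\equiv0$, and stop;
> 2. Let $P_1,Q_1$ be uniform on the positive and the negative examples, and let $\eta=1/(20V)$;
> 3. **For** $t=1,\dots,T$ **do**
>
>    a) Obtain $h_t$ for the query $(P_t,Q_t)$, and compute $\gamma_t,p_t,q_t$;
>
>    b) Let $u_t=h_t$ if $p_t\le1/2$, and $u_t=1-h_t$ otherwise;
>
>    c) Let $g_t=(h_t-p_t)/\gamma_t$ and $r_t(x,y)=yg_t(x)-u_t(x)/(4q_t)$;
>
>    d) Multiply each example's weight by $e^{-\eta r_t(x,y)}$, and normalize each label separately to get $P_{t+1},Q_{t+1}$;
>
>    **end-for**
> 4. Output $F=\frac1T\sum_tg_t$ and $U=\frac1T\sum_tu_t/q_t$. The classifier is $\operatorname{sign}F$;
>
> **end.**

Figure 1: PenaltyBoost

Call an example $(x,y)$ *confident* if $yF(x)\ge1/8+U(x)/4$, and a *mistake* if $yF(x)\le0$.

**Lemma 1.** All but a fraction $e^{-T/(160V)}$ of $S$ is confident.

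*Proof.* Assume both labels occur, since otherwise every example is confident. Under each of $P_t$ and $Q_t$, the mean of $yg_t$ is $1$ and the mean of $u_t/q_t$ is at most $2$. So $r_t$ has mean at least $1/2$.

Under $(P_t+Q_t)/2$, both $g_t^2$ and $(u_t/q_t)^2$ have mean at most $V$. Hence $r_t^2$ has mean at most $2(2V+V/8)\le5V$ under each of $P_t$ and $Q_t$. Also $|\eta r_t|\le1$. Each normalizing constant is therefore at most
$$1-\eta/2+5V\eta^2=1-\eta/4.$$
Thus $\exp(-\eta\sum_tr_t)$ has average at most $e^{-\eta T/4}$ over $S$. On an example that is not confident it exceeds $e^{-\eta T/8}$. Markov's inequality finishes the proof. ∎

Call $(F,U)$ a *vote* if it is a possible output of the algorithm, for any sample and any $T$. The next lemma explains the penalty: $U(x)$ controls the variance at $x$ of a sparse approximation.

**Lemma 2.** Let $\mu$ be a finitely supported distribution and $0<\zeta\le1$. There is a set $\mathcal G$ of functions with $\ln|\mathcal G|\le CdK\ln^2(e/\zeta)$ and the following property. For every vote $(F,U)$ and each $\Phi\in\{F,U\}$, some $G\in\mathcal G$ satisfies
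$$\mu\{|\Phi-G|>(1+U)/32\}\le\zeta.$$

*Proof.* In both cases $\Phi=c+\sum_t\theta_tu_t$ with $|c|\le K$ and $|\theta_t|\le1/(T\gamma_t)$. The sum is empty for a constant vote. Put $L=\ln(e/\zeta)$, $\zeta'=\zeta/9$ and $\beta=1/96$. Take $\lambda=CL$ so large that $2e^{-\beta^2\lambda/4}\le\zeta'$ and $\beta^2\lambda\ge5$.

*Decomposition.* For $j\ge1$, fix a $4^{-j}\zeta'$-cover $N_j$ of $H'$ with $|N_j|\le e^{CdLj}$. Let $u^{(j)}\in N_j$ be nearest to $u$. Put $j_t=\lceil\log_4(1/q_t)\rceil$, so that
$$4^{-j_t}\le q_t<4^{1-j_t},\qquad1\le j_t\le\ln(e/q_t).$$
On the support of $\mu$ we have a finite decomposition $u_t=\sum_{i\ge0}v_{t,i}$, where
$$v_{t,0}=u_t^{(j_t)},\qquad v_{t,i}=u_t^{(j_t+i)}-u_t^{(j_t+i-1)}\quad(i\ge1).$$
For $i\ge1$, the triangle inequality gives $\mu(v_{t,i}^2)\le5\cdot4^{-i}q_t\zeta'$.

Define step sizes $s_j=4^{j-1}\lambda^{-1}\sqrt{j4^{-j}/K}$. The definition of $K$ gives $\gamma_t^2\ge j_t4^{-j_t}/K$. Together with $\gamma_t\le q_t$, this yields

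$$s_{j_t}\le\frac1\lambda,\qquad|\theta_t|s_{j_t}\le\frac1{\lambda Tq_t},\qquad\frac{|\theta_t|}{s_{j_t}}\le\frac{4\lambda K}{Tj_t}.\tag{2}$$

Let $\nu_{t,i}$ be independent Poisson variables with means $|\theta_t|/(2^is_{j_t})$. Let $\tilde c$ be a multiple of $\beta$ nearest to $c$, and set
$$G=\tilde c+\sum_{t,i}\nu_{t,i}\operatorname{sign}(\theta_t)\,2^is_{j_t}v_{t,i}.$$
Then $G-\Phi=(\tilde c-c)+A_0+A_1$, where $A_0$ is the centered sum over $i=0$ and $A_1$ is the centered sum over $i\ge1$.

*Accuracy.* Let $U_0=\frac1T\sum_tv_{t,0}/q_t$. Since $\mu(|U_0-U|)\le\zeta'$, we have $U_0\le1+U$ outside a set of measure $\zeta'$. Fix a point where this holds. By (2), the steps in $A_0$ are at most $1/\lambda$ and its variance is at most $(1+U)/\lambda$. Using $e^z-1-z\le z^2$ for $|z|\le1$, we get
$$\ln\mathbf Ee^{\xi A_0}\le\xi^2(1+U)/\lambda\qquad(|\xi|\le\lambda).$$
Taking $\xi=\pm\beta\lambda/2$ gives $\Pr\{|A_0|>\beta(1+U)\}\le\zeta'$.

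By (2) again, $\mathbf E\,\mu(A_1^2)\le\sum_{i\ge1}5\cdot2^{-i}\zeta'/\lambda=5\zeta'/\lambda$. Hence $\mathbf E\,\mu\{|A_1|>\beta\}\le\zeta'$. Altogether, the set where $|G-\Phi|>(1+U)/32$ has expected measure at most $3\zeta'=\zeta/3$. With probability at least $2/3$, its measure is at most $\zeta$.

*Counting.* An *atom of level $j+i$* is a function $\pm2^is_jv$, where $v\in N_j$ if $i=0$ and $v\in N_{j+i}-N_{j+i-1}$ otherwise. There are at most $e^{CdLl}$ atoms of level $l$, and they do not depend on the vote. The function $G-\tilde c$ is a sum of atoms with repetitions. By (2), their expected total level is at most
$$\sum_t\sum_{i\ge0}\frac{4\lambda K}{Tj_t}2^{-i}(j_t+i)\le16\lambda K.$$
With probability at least $2/3$, the total level is at most $48\lambda K$.

Let $\mathcal G$ consist of all sums of atoms with total level at most $48\lambda K$, shifted by one of the $O(K)$ possible values of $\tilde c$. At most $2^le^{CdLl}$ sequences of atoms have total level $l$, so $\ln|\mathcal G|\le CdKL^2$. With positive probability, $G$ is accurate and belongs to $\mathcal G$. ∎

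Now fix integers $n\ge k\ge dK$ and put $\varepsilon_0=k/n$. Run PenaltyBoost on $n$ random examples, with $T$ so large that at most $k$ of them are not confident. Let $E=\{x:f(x)F(x)\le0\}$ be its random set of mistakes.

**Lemma 3.** For every fixed $B\subseteq X$ with $\omega=D(B)/\varepsilon_0\ge1$, and every $z\ge0$,
$$\Pr\{D(E\cap B)>C\varepsilon_0(\ln^2(e\omega)+z)\}\le4e^{-zk}.$$

*Proof.* Let $t=C_1(\ln^2(e\omega)+z)$, with $C_1\ge8$ to be chosen. Draw a second sample $S'$ of size $n$. If $D(E\cap B)>t\varepsilon_0$, then by Chebyshev's inequality $S'$ has at least $tk/2$ points in $E\cap B$ with probability at least $1/2$. It therefore suffices to bound by $2e^{-zk}$ the probability of this event:

$(*)$ Some vote is confident on all but $k$ points of $S$ and makes at least $tk/2$ mistakes on $S'\cap B$.

Let $N$ count the points of the two samples that lie in $B$. Since $\mathbf E2^N\le e^{2\omega k}$, we have $N\le(3\omega+2z)k$ except with probability $e^{-zk}$. Pair the $i$-th points of $S$ and $S'$, and condition on unordered pairs for which this bound holds and $N\ge1$. Independent fair coins decide which member of each pair belongs to $S$.

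Apply Lemma 2 to the uniform distribution on these $N$ points, with $\zeta=1/(3\omega+2z)$. For $G,G'\in\mathcal G$, let $W$ be the set of those points at which $yG-G'/8<1/16$.

Suppose $G$ and $G'$ approximate $F$ and $U$. Outside at most $2k$ points, $yG-G'/8$ differs from $yF-U/8$ by less than $(1+U)/16$. Outside those points, $W$ therefore contains every mistake in $B$ and no confident example. So $(*)$ implies that one of the sets $W$ satisfies
$$|W|\ge(t/2-2)k,\qquad|W\cap S|\le3k.$$
For fixed $W$, the count $|W\cap S|$ is a sum of independent $\{0,1\}$ variables with total mean $|W|/2$. Thus $\mathbf E2^{-|W\cap S|}\le e^{-|W|/4}$, and $(*)$ has conditional probability at most
$$|\mathcal G|^2\,8^ke^{-(t/8-1/2)k}.$$
Since $\ln|\mathcal G|\le Ck(\ln^2(e\omega)+z)$, this is at most $e^{-zk}$ for large $C_1$. ∎

The next lemma is the counterpart for our votes of the result of [16]. Its level-set argument follows [1].

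**Lemma 4.** Independent copies $E_1,E_2$ of $E$ satisfy $\mathbf E[D(E_1\cap E_2)^k]\le(C\varepsilon_0)^k$.

*Proof.* Let $\mathcal A$ be an event of probability $\pi>0$. Put $\psi(x)=\Pr\{x\in E\mid\mathcal A\}$ and $z_0=k^{-1}\ln(1/\pi)$. For $0<s\le1$, consider the fixed set $B_s=\{\psi\ge s\}$ and let $\omega=D(B_s)/\varepsilon_0$. If $\omega\ge1$, integrating the conditional tail bound $\min(1,4e^{-zk}/\pi)$ from Lemma 3 gives
$$s\omega\le\frac{\mathbf E[D(E\cap B_s)\mid\mathcal A]}{\varepsilon_0}\le C(\ln^2(e\omega)+z_0)\le C\omega^{1/3}(1+z_0).$$
Hence $\omega\le Cs^{-3/2}e^{z_0/4}$, which also holds if $\omega<1$. It follows that

$$\int\psi^{7/4}\,dD=\frac74\int_0^1s^{3/4}D(B_s)\,ds\le C\varepsilon_0\,\pi^{-1/(4k)}.\tag{3}$$

Draw $x_1,\dots,x_k$ independently from $D$. Let $\pi_i=\Pr_E\{x_1,\dots,x_i\in E\}$, with $\pi_0=1$, and let $\alpha_i=7/4+i/(4k)$. Fix $x_1,\dots,x_{i-1}$ and apply (3) to the event that they all lie in $E$. Then $\pi_i=\pi_{i-1}\psi(x_i)$, so
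$$\mathbf E_{x_i}\pi_i^{\alpha_i}\le C\varepsilon_0\,\pi_{i-1}^{\alpha_{i-1}}.$$
This is trivial when $\pi_{i-1}=0$. By induction, $\mathbf E\pi_k^2\le(C\varepsilon_0)^k$. By Fubini's theorem, $\mathbf E\pi_k^2=\mathbf E[D(E_1\cap E_2)^k]$. ∎

**Theorem 1.** For every $R$ with $K(R)<\infty$, the majority of three independent runs of PenaltyBoost is a booster that uses
$$O\left(\frac{dK(R)+\ln(1/\delta)}\varepsilon\right)\text{ examples}\qquad\text{and}\qquad O\left(V(R)\ln\frac1\varepsilon\right)\text{ calls}.$$

*Proof.* For a large constant $C_2$, take
$$k=\lceil dK+\ln(3/\delta)\rceil,\qquad n=\lfloor C_2k/\varepsilon\rfloor,\qquad T=\lceil160V\ln(C_2/\varepsilon)\rceil.$$
By Lemma 1, at most $k$ examples in each run are not confident. By Lemma 4 and Markov's inequality, the common mistakes of two given runs have measure at most $eCk/n$, except with probability $e^{-k}\le\delta/3$. The majority errs only where two runs do. With probability at least $1-\delta$, its error is thus at most $3eCk/n\le\varepsilon$. ∎

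### 3.2 The lower bounds

Fix $a<b$, with $\gamma$ and $q$ as in Section 2. Put $a'=\max(0,a-\gamma)$ and $b'=\min(1,b+\gamma)$. Given a query, let $h$ have independent values, with mean $b'$ on the support of $P$ and mean $a'$ on the support of $Q$. Then

$$\Pr\{Q(h)\le a\text{ and }P(h)\ge b\}\ge\gamma^2.\tag{4}$$

Indeed, the two events are independent. Each is certain or, by Markov's inequality, has probability at least $\gamma$.

**Lemma 5.** Let $d\ge C\ln(e/\gamma)/\ln(e/q)$ and $n=\lfloor dK(a,b)/200\rfloor$. There is a class $H$ on $[n]$ of VC dimension at most $d$ such that, for all disjointly supported $P,Q$, some $h\in H$ has rates in $\mathrm{Box}(a,b)$.

*Proof.* By complementing hypotheses and exchanging $P$ with $Q$, we may assume $p=q$. Put $\ell=\ln(e/q)$. Let $H$ consist of $M=\lfloor e^{d\ell/20}\rfloor$ independent draws, each with independent values of mean $q$.

Fix $P,Q$. Compare the law of one draw with the law in (4), using mean $q$ off the two supports. The means differ by at most $2\gamma$. The likelihood ratio therefore has second moment at most
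$$(1+8\gamma^2/q)^n\le e^{d\ell/25}.$$
By (4) and Cauchy–Schwarz, one draw has rates in the box with probability at least $\gamma^4e^{-d\ell/25}$.

The assumption gives $d\ge C$ and $d\ell\ge C\ln(e/\gamma)$. Since $n+1\le d/\gamma^2$, for large $C$ we have $M\gamma^4e^{-d\ell/25}\ge4(n+1)^2$. So all draws miss the box with probability at most $e^{-4(n+1)^2}$.

The hypotheses with rates in the box form an intersection of two halfspaces in $\{0,1\}^n$. By Sauer's lemma there are at most $2^{2(n+1)^2}$ such sets. Hence, with probability greater than $1/2$, the class $H$ serves all pairs $P,Q$ at once.

It remains to bound the VC dimension. If $\ell\le10$, then $M<2^d$. Suppose $\ell>10$. If a set of size $d$ is shattered, then at least $d$ different draws equal $1$ on at least half of it. Using $n\le M$, the probability that this happens for some set is at most
$$n^d\left(M2^dq^{d/2}\right)^d\le\left(e^{d\ell/20}e^{-d\ell/4}\right)^d<1/2.\qquad∎$$

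**Theorem 2.** Suppose $R\supseteq\mathrm{Box}(a,b)$ and $d\ge C\ln(e/\gamma)/\ln(e/q)$. Every booster needs $\Omega((dK(a,b)+\ln(1/\delta))/\varepsilon)$ examples, even if it knows $H$ and makes unlimited calls.

*Proof.* Order the class of Lemma 5, and answer each query with its first member whose rates lie in the box. This one map is an $R$-learner for every labeling of $[n]$. The booster can simulate it, and so PAC learns all labelings of $[n]$ from examples alone. Apply [6]. ∎

Since $1/\gamma\le K(a,b)$, the sample size in Theorem 1 is optimal for **every** monotone $R$ with $d\ge C\ln K(R)$. For the number of calls we adapt the independent-noise argument of [8]. Here the booster does not know $H$.

**Theorem 3.** Suppose $R\supseteq\mathrm{Box}(a,b)$, $V=V(a,b)\ge32$ and $d\ge C\ln(V\ln(1/\varepsilon))$. Whatever its sample size, a booster needs at least $(V/64)\ln(1/(4\varepsilon))$ calls in the worst case.

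*Proof.* Suppose a smaller number $T$ suffices. Let $D$ be uniform on $[n]$ and let $f$ be uniformly random. Given $f$, draw $h_1,h_2,\dots$ with independent values, of mean $b'$ on positives and $a'$ on negatives. Answer each query with the first $h_i$ whose rates lie in the box.

By (4), the expected number of distinct hypotheses examined is at most $T/\gamma^2$. With probability at least $0.9$, the run is therefore unchanged if we cut the list after $\lceil10T/\gamma^2\rceil$ members and append $f$. The shortened list defines an $R$-learner and has VC dimension at most $d$.

In the run with the full list, acceptance depends only on values at sample points. Condition on those values, the sample and the booster's coins. Off the sample, the booster then sees at most $T$ independent noisy copies of $f$. Give it exactly $T$. The two noise distributions have affinity
$$A=\sqrt{a'b'}+\sqrt{(1-a')(1-b')}\ge1-\frac{(4\gamma)^2}2\left(\frac1{b'}+\frac1{1-a'}\right)\ge1-\frac{16}V.$$
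Given the copies, the unseen labels are independent. Their posterior Bayes risks are independent and identically distributed. By Le Cam's inequality, their mean is at least $A^{2T}/4\ge e^{-64T/V}/4>\varepsilon$. As $n\to\infty$, the error exceeds $\varepsilon$ with probability tending to $1$. Hence some target and shortened list defeat the booster with probability greater than $1/2$. ∎

### 3.3 Consequences

**Corollary 1.** Let $0\le\tau\le1/2$ and $0<\gamma\le1/32$. For $R(\tau,\gamma)$, one booster attains the sample size (1) with $O((\tau+\gamma)\gamma^{-2}\ln(1/\varepsilon))$ calls. The sample size is optimal if $d\ge C\ln(e/\gamma)/\ln(e/(\tau+\gamma))$. The number of calls is optimal if $d\ge C\ln(\gamma^{-1}\ln(1/\varepsilon))$.

*Proof.* A point of $R(\tau,\gamma)$ with edge $\gamma'\ge\gamma$ has $q\le\tau+\gamma'\le(\tau+\gamma)\gamma'/\gamma$. Theorem 1 thus gives the upper bounds.

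The set $R(\tau,\gamma)$ need not be monotone, so the lower bounds require a reduction. Let $a=\tau/4$ and $b=a+2\gamma$. We turn the answer $h$ of a $\mathrm{Box}(a,b)$-learner on $[n]$ into an answer for $R(\tau,\gamma)$.

If some $x$ has $h(x)=1$ and $P(x)\ge2\gamma$, return the indicator of $x$. Otherwise, set $h$ to zero outside the shortest prefix of $[n]$ that keeps $P(h)\ge b$. Then $P(h)\le b+2\gamma\le3/4$, so $Q(h)\le\tau/4\le\tau(1-P(h))$. In both cases the rates lie in $R(\tau,\gamma)$.

Both operations intersect $h$ with an interval. This raises the VC dimension by at most $2$, because deleting the two extreme points of a shattered set leaves a set shattered by $H$. Apply Theorems 2 and 3 with $d-2$ and $q=\tau/4+\gamma$. ∎

| | $\tau=0$ | $0<\tau<1/2$ | $\tau=1/2$ |
|---|---|---|---|
| Calls, divided by $\ln(1/\varepsilon)$ | $\frac1\gamma$ | $\frac{\tau+\gamma}{\gamma^2}$ | $\frac1{\gamma^2}$ |
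| Examples, divided by $d/\varepsilon$ | $\frac1\gamma\ln\frac1\gamma$ | $\frac{\tau+\gamma}{\gamma^2}\ln\frac e{\tau+\gamma}$ | $\frac1{\gamma^2}$ |

Table 1: Optimal orders for constant $\delta$, under the conditions of Corollary 1. The upper bounds on calls are due to [8, 10, 11], and the two-sided sample size to [15].

Bressan et al. [5] impose their guarantees on unbalanced distributions too. Let $Z\subseteq[0,1]^2$ be nonempty and downward closed. In our setting, a *$Z$-learner* answers every finitely supported distribution with some $h\in H$ whose false positive and false negative probabilities form a pair in $Z$. Put $K(a,b)=\infty$ for $b\le a$, and define
$$R_\pi=\{(a,b)\in[0,1]^2:((1-\pi)a,\ \pi(1-b))\in Z\},\qquad K_Z=\inf_{0<\pi<1}K(R_\pi).$$

**Corollary 2.** If $K_Z<\infty$ and $d\ge C\ln K_Z$, the optimal sample size for boosting $Z$-learners is $\Theta((dK_Z+\ln(1/\delta))/\varepsilon)$.

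*Proof.* For the upper bound, choose $\pi$ with $K(R_\pi)\le2K_Z$, submit each query as $\pi P+(1-\pi)Q$, and apply Theorem 1.

For the lower bound, let $J=\lceil K_Z\rceil$. Each $R_\pi$ is monotone, so it contains a point with $a<b$ and $K(a,b)\ge K_Z/2$. Round $a$ down and $b$ up to multiples of $1/J$. If the edge was at most $2/J$, it is now at most $3/J$, and the new $K$ is at least $J/3$. Otherwise the edge grows by a factor at most $3/2$, and $q$ keeps at least $3/4$ of its value. In either case, $R_\pi$ contains a grid point with $K\ge K_Z/6$ and edge at least $1/(2J)$.

Apply Lemma 5 to all such grid points, with dimension $d'$ a small constant fraction of $d$. Restrict the classes to the first $\lfloor d'K_Z/1200\rfloor$ points, take their union, and add the two constant hypotheses. By Sauer's lemma, the VC dimension is $O(d'+\ln J)$, which is at most $d$. This class answers every distribution for every labeling, so the proof of Theorem 2 applies. ∎

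## 4 Learning Biased Linear Threshold Functions Over a VC Class

For $0<\rho\le\sigma\le1$, let $LTF_H(\rho,\sigma)$ consist of the functions $\operatorname{sign}(2G-\sigma)$, where $G$ is a convex combination of members of $H$ and $|2G-\sigma|\ge\rho$ on $X$. When $H$ is the set of literals, this is the class studied in [10].

**Theorem 4.** For every $H$ of VC dimension at most $d$, the class $LTF_H(\rho,\sigma)$ can be learned from
$$O\left(\frac1\varepsilon\left(\frac{d\sigma\ln(e/\sigma)}{\rho^2}+\ln\frac1\delta\right)\right)$$
examples, with $O(\sigma\rho^{-2}\ln(1/\varepsilon))$ weighted error minimizations over $H$. If $d\ge C\ln(e/\rho)/\ln(e/\sigma)$, there is such an $H$ for which every algorithm needs this many examples, up to a constant factor.

*Proof.* Answer each query with an $h\in H$ that maximizes $\gamma-\rho p/(2\sigma)$. This expression is linear in $(a,b)$, decreasing in $a$ and increasing in $b$. Maximizing it is therefore a weighted error minimization.

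Since $Q(G)\le(\sigma-\rho)/2$ and $P(G)\ge(\sigma+\rho)/2$, the expression has average at least $\rho/4$ over the hypotheses in $G$. The chosen $h$ thus has $\gamma\ge s\rho/4$ and $q\le s\sigma$, where $s=\max(1,p/\sigma)$. Hence $V\le16\sigma/\rho^2$ and $K\le16\sigma\ln(e/\sigma)/\rho^2$. Apply Theorem 1.

For the lower bound, take the class of Lemma 5 with $a=(\sigma-\rho)/2$ and $b=(\sigma+\rho)/2$. Fix a nonconstant labeling of $[n]$. For every query and every $\pi\in[0,1]$, some $h\in H$ satisfies
$$\pi(P(h)-b)+(1-\pi)(a-Q(h))\ge0.$$
By the minimax theorem, some convex combination $G$ is at least $b$ on all positives and at most $a$ on all negatives. So $LTF_H(\rho,\sigma)$ contains every nonconstant labeling and shatters $n-1$ points. Apply [6]. ∎

For $N$ literals, Winnow-type algorithms already achieve $\ln N$ in place of $d\ln(e/\sigma)$ [17], and Theorem 4 does not improve that case. It shows that, for general base classes, this $\ln N$ cannot be replaced by the VC dimension alone.

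Some restriction on $d$ in our lower bounds is to be expected, since boosting becomes cheaper for fixed $d$ even with two-sided error [2]. We leave open the optimal sample size below our thresholds on $d$, and the sample size needed by InfoBoost itself.
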